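\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{obs}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\s}{{\mathbf s}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\red}[1]{\langle #1\rangle}

\begin{document}

\title{Tight bounds on the noise tolerance of best-response mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferraioli and Penna proved that best-response dynamics in games solvable by iterated elimination of never best-responses tolerate mistakes of probability $p=O(1/(\eta R\ell\log\ell))$. Here $\ell$ is the length of the elimination, and the schedule is non-adaptive, selects at most $\eta$ players per step, and selects each player within any $R$ steps with probability at least $1/2$, say, whatever it did before.

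We determine the tolerance up to absolute constants, as a function of $\ell$, $R$, $\eta$ and the number $n\ge2$ of players, whenever $\eta R\ge n$. The worst-case probability of being out of equilibrium at a late time is $\Theta(\min\{1,pN\})$ for an explicit $N\le\eta R\ell$, and $O(R\ell)$ steps suffice for convergence. The quantity $N$ stays bounded as $R$ grows, so each such game tolerates a positive amount of noise under all non-adaptive schedules that keep selecting every player. For such schedules, with one update per step and $m$ strategies per player, the worst-case probability of equilibrium at late times is exactly $(1-p)^{m^n-(m-1)^n}$.
\end{abstract}

\section{Introduction}
Many distributed protocols ask each participant to look at what the others are doing and to switch to the action that is currently best for her. The designer has little control over who moves when, and would like the system to settle in any case. Nisan et al.~\cite{NSVZ11} identified a class of games in which it does, namely those solved by repeatedly removing strategies that are never a best response (\emph{NBR-solvable} games). If the removal takes $\ell$ stages, then the equilibrium is reached after $\ell$ rounds of updates, in any order. Under a further condition on the payoffs, no player gains by disobeying. The class includes models of interdomain routing \cite{LSZ11}, congestion control and cost sharing.

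Ferraioli and Penna~\cite{FP15} studied what is left of this guarantee when each update is a mistake with probability at most $p$. They consider $(R,\varepsilon)$-fair schedules, which select each player in each window of $R$ steps with probability at least $1-\varepsilon$, and which select at most $\eta$ players at once. For fixed $\varepsilon$, their convergence theorem \cite[Theorem~4]{FP15} puts the dynamics at the equilibrium, with good probability, after $O(R\ell\log\ell)$ steps, provided that
\[
 p=O\left(\frac{1}{\eta R\,\ell\log\ell}\right).
\]
In the other direction they give one family of examples, with $R=2^{n-1}$, in which noise of order $1/R$ is already too much \cite[Theorem~2]{FP15}. This leaves the following question open:
\begin{quote}
\emph{How much noise do these mechanisms tolerate, and does the tolerance have to vanish as the schedule becomes less fair?}
\end{quote}

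\paragraph{Our contribution.}
We answer the first part up to absolute constants, and the second part in the negative. As in \cite{FP15}, schedules are non-adaptive: they may be random, but they do not see the play.
\begin{itemize}
\item \emph{The optimal threshold.} We give an explicit quantity $N=N(n,\ell,R,\eta)\le\eta R\ell$ such that, for $\varepsilon\le1/2$, noise $p=O(1/N)$ is tolerated and convergence takes $O(R\ell)$ steps. Both bounds are optimal for all $2\le n\le\ell$ and $\eta\le n\le\eta R$, if the dynamics is required to be at the equilibrium with good probability at each late time (Theorem~\ref{th:main} and Remark~\ref{rem:time}). In terms of the three parameters of \cite{FP15}, the worst case over $n$ is
\[
 N=O\big(\min\{R,2^\ell\}\cdot L\cdot\min\{\eta,L\}\big),\qquad L=\max\{1,\ell-\lfloor\log_2R\rfloor\},
\]
and this order is attained at $n=\ell$. For a fixed number of players, $N=\Theta(\min\{R\ell,\ell^{n-1}\})$. So the logarithms in \cite{FP15} can always be removed, and for large $R$ the gain in tolerance is unbounded.

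\item \emph{Arbitrary schedules.} The example of \cite{FP15} suggested that $p$ must be below $1/R$. We show that if each player has at most $m$ strategies, then after $\ell$ rounds of any schedule the probability of being out of equilibrium is at most $2p(m^n-(m-1)^n)$. If players move one at a time, the probability of equilibrium is at least $(1-p)^{m^n-(m-1)^n}$, and this value is attained for all $n,m\ge2$ and all $p$ (Theorem~\ref{th:free}).

\item \emph{The first visit.} One may ask only that the equilibrium be visited once in $O(R\ell)$ steps. If $\eta R\ge2$ and $\eta+\log_2R\le\ell/2$, even this requires $p=O(1/(\eta R\ell))$ in the worst case (Theorem~\ref{th:hit}).

\item \emph{Incentive compatibility.} In games with clear outcome and payoffs in $[0,1]$, under a fair schedule with $\varepsilon\le1/2$, a deviation gains $O(pN)$. Here $\ell$ bounds the lengths of the player-specific elimination sequences (Theorem~\ref{th:ic}).
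\end{itemize}
The analysis of \cite{FP15} asks that no mistake at all occur during a long interval. We instead read the schedule backwards and single out the \emph{critical} updates, those whose mistakes can still matter at the end. For each elimination order there is a game in which all of them do matter, so the problem becomes one of counting them. The backward process never returns to a state it has left, and a step with many critical updates jumps over many states. This gives the upper bounds. The lower bounds come from schedules that jump over few states.

\paragraph{Related work.}
The closest work is \cite{FP15}, and we know of no later improvement of its convergence theorem. For $\varepsilon=0$, its Lemma~6 already gives failure probability at most $p\eta R\ell$ after $R\ell$ steps; the logarithms there come from random schedules. Our worst-case game extends the two-strategy game of \cite[Theorem~2]{FP15} to arbitrary elimination orders. Our schedules build on the recursive schedule of that theorem, which is essentially a binary counter.

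The standard models of noisy best response are those of Kandori et al.~\cite{KMR93}, Young~\cite{Young93} and Blume~\cite{Blume93}. Al\'os-Ferrer and Netzer~\cite{AN10} and Penna~\cite{Penna15} study how the schedule affects the states selected as the noise tends to zero.

Tracing updates backwards in time is a classical method for interacting particle systems. Our Lemma~\ref{le:exact} is a duality in the style of Harris~\cite{Harris78}; see also Lubetzky and Sly~\cite{LS16}. Marcovici et al.~\cite{MST19} use a backward argument for nilpotent cellular automata with small noise, under synchronous updates. Without noise, Aracena et al.~\cite{AGRS20} show that a schedule fixes an acyclic Boolean network if it contains a topological order as a subsequence, and that this is necessary for conjunctive networks. Lemma~\ref{le:descent} uses the same subsequence criterion. What we add to these methods is the extremal count of critical updates over schedules.

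\section{Definitions}\label{sec:defs}
We write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$. A game $G$ has players $1,\dots,n$, where $n\ge2$, finite strategy sets $S_i$ and utilities $u_i$. A \emph{best response} of $i$ to $\s_{-i}$ is a maximizer of $u_i(\cdot,\s_{-i})$ over $S_i$.

\paragraph{Imperfect best-response dynamics.}
A \emph{schedule} is a possibly random sequence $A_1,A_2,\dots$ of sets of players, drawn before the play starts. The dynamics starts from an arbitrary profile $X_0$. At step $t$ the players in $A_t$ are \emph{selected} and update their strategies, which turns $X_{t-1}$ into $X_t$. An update is a \emph{mistake} if the new strategy is not a best response to the strategies of the others in $X_{t-1}$. The schedule has \emph{width} $\eta\in[n]$ if always $|A_t|\le\eta$. Throughout, $0\le p<1$ and $0\le\varepsilon<1$, and $R$ is a positive integer.

\begin{definition}[$p$-imperfect response rule]
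A response rule is \emph{$p$-imperfect} if each update is a mistake with probability at most $p$, conditionally on the schedule and on the earlier steps. It has \emph{independent mistakes} if, under the same conditioning, the updates of one step are independent. The latter is automatic for width $1$.
\end{definition}

\begin{definition}[$(R,\varepsilon)$-fair schedule]
A schedule is \emph{$(R,\varepsilon)$-fair} if, for every player $i$ and every $a\ge0$,
\[
 \Pr(i\in A_{a+1}\cup\dots\cup A_{a+R}\mid A_1,\dots,A_a)\ge1-\varepsilon .
\]
\end{definition}
The conditioning is implicit in \cite{FP15}, where the failure probabilities of consecutive windows are multiplied. Without it, a fair schedule could ignore a player forever with probability $\varepsilon$. As an example, selecting one player uniformly at random at each step is $(n,1/e)$-fair.

\paragraph{Elimination sequences.}
A strategy is a \emph{never best-response} (NBR) in a game if, against each profile of the others, some other strategy is strictly better.

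\begin{definition}[elimination sequence]
An \emph{elimination sequence} of length $\ell\ge1$ is a chain of subgames $G=G_0\supseteq\dots\supseteq G_\ell$ in which $G_k$ arises from $G_{k-1}$ when one player $w_k$ removes strategies that are NBR in $G_{k-1}$. Its \emph{word} is $w=w_1\cdots w_\ell$. The game is \emph{NBR-solvable in $\ell$ stages} if it has such a sequence with $G_\ell$ a single profile $\s^*$.
\end{definition}
The profile $\s^*$ is then the unique Nash equilibrium. We allow a stage to remove nothing, so a sequence can be padded to any larger length. Let $S_i^k$ be the strategy set of $i$ in $G_k$. If every player $j\ne i$ plays in $S_j^{k-1}$, then every strategy that $i$ removed at a stage $h\le k$ is strictly beaten. Hence
\begin{equation}\label{eq:br}
 s_j\in S_j^{k-1}\text{ for all }j\ne i\quad\Longrightarrow\quad\text{every best response of $i$ to $\s_{-i}$ lies in }S_i^k .
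\end{equation}

\paragraph{The threshold.}
For $q,k\ge1$, let $z_q(k)$ be the number of sets of at most $n-q$ positive integers that are pairwise incongruent modulo $n$ and have maximum $k$. Define
\begin{equation}\label{eq:N}
 N=N(n,\ell,R,\eta)=\sum_{k=1}^{\ell}\sum_{q=1}^{\eta}\min\big\{R,\;2^{1-q}z_q(k)\big\}.
\end{equation}
Clearly $z_1(k)\ge1$ and $z_{q+1}(k)\le z_q(k)\le2^{k-1}$. In particular $\ell\le N\le\eta R\ell$. Adding $1$ to all elements of a set shows that $z_q(k)\le z_q(k+1)$. The estimates of $N$ quoted in the introduction are proved in Appendix~\ref{apx:N}.

\section{Convergence properties}
Our main result is the following.

\begin{theorem}\label{th:main}
Let $2\le n\le\ell$, $\eta\le n\le\eta R$ and $\varepsilon\le1/2$. Let $P$ be the infimum of $\liminf_{t\to\infty}\Pr(X_t=\s^*)$ over all $n$-player games that are NBR-solvable in $\ell$ stages, all $(R,\varepsilon)$-fair schedules of width $\eta$, all $p$-imperfect rules and all initial profiles. Then
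\[
 1-8pN\le P\le(1-p)^{N/48},
\]
and so $1-P=\Theta(\min\{1,pN\})$ with absolute constants. If the infimum is restricted to rules with independent mistakes, then
\[
 (1-p)^{8N}\le P\le(1-p)^{N/48}.
\]
Up to an additive $\delta\in(0,1)$, both lower bounds hold for $\Pr(X_t=\s^*)$ at every time $t\ge R\lceil4\ell+16\ln(1/\delta)\rceil$. Finally, if $\eta=1$, $\varepsilon=0$ and $R\ge2n$, then
\[
 (1-p)^{N+1}\le P\le(1-p)^{(1-2n/R)N}.
\]
\end{theorem}
The condition $n\le\ell$ holds whenever every player has at least two strategies. The condition $n\le\eta R$ says exactly that an $(R,0)$-fair schedule of width $\eta$ exists. The theorem is the combination of Theorems~\ref{th:negative} and~\ref{th:positive} below, which both rest on the following construction.

\subsection{Critical updates}
Fix an elimination sequence with word $w$. We call $k\in[\ell]$ a \emph{level} and $w_k$ its \emph{owner}. A profile $\s$ \emph{meets} a set $E$ of levels if $s_{w_k}\in S_{w_k}^k$ for all $k\in E$. A \emph{demand} is a set of levels with distinct owners. Let $\red{E}$ be the demand that keeps the highest level of each owner in $E$. Since the strategy sets are nested, a profile meets $E$ if and only if it meets $\red{E}$. Put
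\[
 \Lambda(k)=\{h\in[k-1]: w_h\ne w_k\},\qquad\phi(E)=\sum_{k\in E}2^k .
\]
Thus $\phi$ compares two sets by the highest level at which they differ.

Given the schedule and a time $t$, start from $D_t=\red{[\ell]}$ and define, for $\tau=t,t-1,\dots,1$,
\begin{equation}\label{eq:dual}
 C_\tau=\{k\in D_\tau: w_k\in A_\tau\},\qquad
 D_{\tau-1}=\Big\langle (D_\tau\setminus C_\tau)\cup\bigcup_{k\in C_\tau}\Lambda(k)\Big\rangle .
\end{equation}
The updates made at step $\tau$ by the owners of $C_\tau$ are \emph{critical}. Their total number is $K=\sum_{\tau=1}^t|C_\tau|$. These objects depend only on $w$, $t$ and the schedule. The next facts can be read off \eqref{eq:dual}.

\begin{obs}\label{obs:basic}
If a player owns a level of $D_\tau$ and is not in $A_\tau$, then she owns a level of $D_{\tau-1}$ that is at least as high. If $C_\tau=\emptyset$, then $D_{\tau-1}=D_\tau$. Otherwise the two demands agree above $h=\max C_\tau$ and $h\notin D_{\tau-1}$, so that $\phi(D_{\tau-1})<\phi(D_\tau)$.
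\end{obs}

\begin{lemma}\label{le:suff}
If $D_0=\emptyset$ and no critical update is a mistake, then $X_t\in G_\ell$. Hence, conditionally on a schedule with $D_0=\emptyset$, a $p$-imperfect rule gives $X_t\in G_\ell$ with probability at least $1-pK$, and at least $(1-p)^K$ if mistakes are independent.
\end{lemma}
\begin{proof}
We show by induction that $X_\tau$ meets $D_\tau$. This is trivial for $\tau=0$. Suppose that $X_{\tau-1}$ meets $D_{\tau-1}$, and let $k\in D_\tau$. If $k\notin C_\tau$, then $X_{\tau-1}$ meets $\{k\}$ and $w_k$ does not move. If $k\in C_\tau$, then $X_{\tau-1}$ meets $\Lambda(k)$, which means that every $j\ne w_k$ plays in $S_j^{k-1}$. By \eqref{eq:br}, the new strategy of $w_k$ is in $S_{w_k}^k$. So $X_t$ meets $[\ell]$, that is, $X_t\in G_\ell$.

Given the schedule, the critical updates form a fixed set. The two bounds follow from the union bound and from the chain rule, respectively.
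\end{proof}

\subsection{A negative result}\label{sec:negative}
\begin{theorem}\label{th:negative}
Let $2\le n\le\ell$ and $\eta\le n\le\eta R$. There are an $n$-player game that is NBR-solvable in $\ell$ stages, a $p$-imperfect rule with independent mistakes, an initial profile and a periodic $(R,0)$-fair schedule of width $\eta$ such that
\[
 \Pr(X_t=\s^*)\le(1-p)^{N/48}
\]
at every multiple $t$ of the period. If $\eta=1$ and $R\ge2n$, the exponent can be replaced by $(1-2n/R)N$.
\end{theorem}

\paragraph{The game.}
For any word $w$ we define a game $G^w$. Player $i$ has strategy set $S_i=\{0\}\cup\{k: w_k=i\}$. Let $b_i(\s_{-i})$ be the highest level $k$ owned by $i$ such that $s_{w_h}\ge h$ for all $h\in\Lambda(k)$, or $0$ if there is no such level. The utility of $i$ is $1$ if $s_i=b_i(\s_{-i})$, and $0$ otherwise.

At stage $k$, let $w_k$ remove her strategies below $k$. This is a valid elimination, since the earlier stages guarantee that $b_{w_k}\ge k$. So $G^w$ is NBR-solvable in $\ell$ stages with word $w$. A profile meets $E$ exactly when $s_{w_k}\ge k$ for all $k\in E$.

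\paragraph{The $p$-imperfect response rule.}
Each selected player independently \emph{resets} with probability $p$, which means that she plays $0$. Otherwise she plays her best response. We start from $X_0=(0,\dots,0)$. For this dynamics Lemma~\ref{le:suff} is exact.

\begin{lemma}\label{le:exact}
In $G^w$ with the reset rule, $X_t=\s^*$ if and only if $D_0=\emptyset$ and no critical update is a reset. For a deterministic schedule with $D_0=\emptyset$ we thus have $\Pr(X_t=\s^*)=(1-p)^K$.
\end{lemma}
\begin{proof}
One direction is Lemma~\ref{le:suff}. For the other, suppose that $X_\tau$ meets $D_\tau$. Then $X_{\tau-1}$ meets $D_\tau\setminus C_\tau$, whose owners did not move. For $k\in C_\tau$, player $w_k$ moved to some $k'\ge k$. So she did not reset, and $X_{\tau-1}$ meets $\Lambda(k')\supseteq\Lambda(k)$. Hence $X_{\tau-1}$ meets $D_{\tau-1}$. By downward induction, $X_t=\s^*$ implies that no critical update is a reset and that $X_0$ meets $D_0$. The all-zero profile meets only the empty demand.
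\end{proof}

\paragraph{The schedule.}
We use the \emph{cyclic word}, given by $w_k\equiv k\pmod n$, and we use this formula for $w_{\ell+1}$ too. For this word, $z_q(k)$ is the number of demands with maximum $k$ and size at most $n-q$. We describe the schedule in the backward order in which \eqref{eq:dual} reads it.

\emph{Phase $k$} consists of the steps applied to a demand with maximum $k$. It ends with the first step that selects $w_k$. Let
\[
 I_k=\{h\in[k]: h\ge k-n+2\}.
\]
Each element of $I_k$ is the highest level of its owner in $[k]$, and $I_k\subseteq\Lambda(k+1)$ for $k<\ell$. So the phases $\ell,\ell-1,\dots,1$ occur in this order, and phase $k$ starts from a demand that contains $I_k$.

Let $1\le q\le n-1$. A \emph{$q$-greedy step} selects the owners of the $q$ lowest levels of the current demand $D$. When $|D|\ge q$, let $y(D)$ be the $(q-1)$-st lowest level of $D$, with $y(D)=0$ if $q=1$. We call $D$ \emph{$q$-full} if $|D|\ge q$ and at least one of the following holds:
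\begin{itemize}
\item $|D|\ge n-1$;
\item each of the players $w_1,\dots,w_{y(D)}$ owns a level of $D$.
\end{itemize}
Every nonempty demand is $1$-full. The next lemma says that a greedy step jumps over few small demands.

\begin{lemma}\label{le:greedy}
For the cyclic word, let $D$ be $q$-full, let $C$ consist of its $q$ lowest levels, and let $h=\max C$. Let $D'$ be the result of the $q$-greedy step.
\begin{enumerate}
\item[(a)] If $C\ne D$, then $D'$ is $q$-full.
\item[(b)] Every demand $E$ with $|E|\le n-q$ and $\phi(D')<\phi(E)\le\phi(D)$ is obtained from $D$ by deleting a subset of $C\setminus\{h\}$. In particular, there are at most $2^{q-1}$ such demands.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U=D\setminus C$. This is the part above $h$ of both $D$ and $D'$.

(a) The set $U$ is nonempty and $C\setminus\{h\}\subseteq\Lambda(h)$, so $|D'|\ge q$. If $h\ge n$, then $\Lambda(h)$ has $n-1$ owners and $|D'|\ge n-1$. If $h<n$, then $\Lambda(h)=[h-1]$, and these levels have distinct owners. So $w_1,\dots,w_{h-1}$ all own levels of $D'$, and $C\setminus\{h\}\subseteq D'$ gives $y(D')\le h-1$.

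(b) The part of $E$ above $h$ must be $U$ as well. We first show that $h\in E$. Let $J$ be the set of players who own no level of $U$, and let $H$ be the set of levels below $h$ with owners in $J$. If $h\notin E$, then $E=U\cup F$ with $F\subseteq H$, and $|F|\le|J|-1$ because $|E|\le n-1$. The set $H'=\{x\in H: x>h-n\}$ is contained in $D'$. It is either all of $H$ (when $h\le n$) or the set of the $|J|-1$ highest elements of $H$ (when $h>n$). In both cases $\phi(F)\le\phi(H')$, so $\phi(E)\le\phi(D')$, a contradiction.

Hence $E=U\cup\{h\}\cup F$ with $F\subseteq[h-1]$, and $\phi(E)\le\phi(D)$ gives $F\subseteq[y(D)]$. If $|D|\ge n-1$, then $|U|+1\ge n-q$ and so $F=\emptyset$. Otherwise $w_1,\dots,w_{y(D)}$ all own levels of $D$. This forces $y(D)<n$, so these players are distinct. For $f\in F$, let $f'$ be the level of $D$ owned by $w_f$. Since $E$ is a demand, $f'\notin U\cup\{h\}$. So $f'\in C\setminus\{h\}\subseteq[y(D)]$, and therefore $f'=f$. Thus $F\subseteq C\setminus\{h\}$.
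\end{proof}

\begin{proof}[Proof (of Theorem~\ref{th:negative})]
We build a finite list of steps that takes $\red{[\ell]}$ to $\emptyset$. The schedule is the reverse of the list, repeated forever. At each positive multiple of the period, \eqref{eq:dual} starts by reading the list. By Lemma~\ref{le:exact} it is then enough to check fairness and to show that the list has $K\ge N/48$ critical updates. Let $g=\lceil n/\eta\rceil$, so that $g\le R$.

\medskip\noindent\emph{Case 1: $R\ge4(g-1)$.}
Put $M=R-2g+1$. Then $M+1\ge R/2$, and in particular $M\ge0$. Consider phase $k$ and write $a_q=2^{1-q}z_q(k)$. We have $a_1\ge1$ and $a_{q+1}\le a_q/2$. Choose the largest $q\le\eta$ with $a_q\ge R$, or $q=1$ if there is none. By the geometric decay,
\begin{equation}\label{eq:choice}
 \sum_{j=1}^\eta\min\{R,a_j\}\le3q\min\{R,a_q\}.
\end{equation}
Since $a_q\ge1$, we have $q\le n-1$ and $2^{q-1}\le z_q(k)\le2^{k-1}$, so $q\le k$. The phase starts from a demand that contains $I_k$. This demand has at least $n-1$ elements or equals $[k]$, so it is $q$-full.

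Suppose we made $q$-greedy steps until the end of the phase. All $z_q(k)$ demands with maximum $k$ and size at most $n-q$ have their $\phi$-value in $[2^k,\phi(I_k)]$. During the phase, $\phi$ falls from at least $\phi(I_k)$ to less than $2^k$. By Lemma~\ref{le:greedy}, this would take $T\ge a_q$ steps.

We make only the first $\min\{M,T-1\}$ of these steps. Each has $q$ critical updates, and at least $q$ levels remain afterwards. We then end the phase with a \emph{sweep}: $g$ steps of width $\eta$ that select every player once, with $w_k$ in the last step. By Observation~\ref{obs:basic}, the sweep has at least $q$ critical updates. So the phase has at least
\[
 q\min\{M+1,a_q\}\ge\tfrac12\,q\min\{R,a_q\}
\]
critical updates. Summing over $k$ and using \eqref{eq:choice} gives $K\ge N/6$. Consecutive sweeps are separated by at most $M$ steps, also across repetitions of the list. So consecutive selections of a player are at most $M+2g-1=R$ steps apart.

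If $\eta=1$ and $R\ge2n$, the same construction applies with $g=n$ and $q=1$, whether or not $R\ge4(g-1)$. It gives $K\ge\sum_k\min\{R-2n+2,z_1(k)\}\ge(1-2n/R)N$.

\medskip\noindent\emph{Case 2: $R<4(g-1)$.}
Now $g\ge2$ and $\eta R<4n$, so $N<4n\ell$. Split $[n]$ into consecutive intervals $P_1,\dots,P_g$ of sizes $\lfloor n/g\rfloor$ or $\lceil n/g\rceil$. These sizes are at most $\min\{\eta,\lceil n/2\rceil\}$. The list selects the groups in the cyclic order $P_1,\dots,P_g$, starting just after the group of $w_{\ell+1}$. It runs for enough complete cycles to empty the demand. The schedule is fair because $g\le R$.

Phase $k$ starts just after the group of $w_{k+1}$. It ends with the group of $w_k$, which is the same group or the preceding one. So it selects every group other than that of $w_{k+1}$. The owners of $I_k$, together with $w_{k+1}$, are at least $\min\{k,n\}$ players. Those outside the group of $w_{k+1}$ all make a critical update in the phase. With $f=\lfloor n/2\rfloor$ we obtain
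\[
 K\ge\sum_{k=1}^\ell\max\big\{0,\min\{k,n\}-\lceil n/2\rceil\big\}
 =\frac{f(f+1)}2+(\ell-n)f\ge\frac{f\ell}4\ge\frac{n\ell}{12}\ge\frac N{48}.\qedhere
\]
\end{proof}

\begin{remark}[convergence time]\label{rem:time}
The list of Case~2 makes sense for every $g\le R$, including $g=1$. Insert $\lfloor R/g\rfloor-1$ empty steps before each of its steps. The schedule stays $(R,0)$-fair, and each phase now lasts at least $\max\{1,g-1\}\lfloor R/g\rfloor\ge R/4$ steps. Given $t<R\ell/4$, shift the schedule so that the list is read from time $t$. Then $D_0\ne\emptyset$, so $X_t\ne\s^*$ even for $p=0$. Hence no guarantee can start before time $R\ell/4$.
\end{remark}

\subsection{A positive result}
The positive result holds for every elimination sequence, whether or not it ends in a single profile. It therefore also covers the NBR-reducible games of \cite{FP15}.

\begin{theorem}\label{th:positive}
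Let an $n$-player game have an elimination sequence of length $\ell$, and let the schedule be $(R,\varepsilon)$-fair of width $\eta$. Suppose that the players who occur in the word follow a $p$-imperfect rule. Put $\kappa=1+3N/(1-\varepsilon)$ if $\eta\ge2$, and $\kappa=1+N/(1-\varepsilon)$ if $\eta=1$, so that $\kappa\le4N/(1-\varepsilon)$. Then, for every $0<\delta<1$,
\[
 \Pr(X_t\in G_\ell)\ge1-p\kappa-\delta
 \qquad\text{for all}\quad t\ge R\left\lceil\frac{2\ell+8\ln(1/\delta)}{1-\varepsilon}\right\rceil .
\]
With independent mistakes, $\Pr(X_t\in G_\ell)\ge(1-p)^\kappa-\delta$ for the same $t$.
\end{theorem}

We bound $\Ex K$ with three lemmas. The first uses fairness to bound the time spent at high levels. The other two bound the number of critical updates at low levels, and do not use fairness. For $0\le j\le\ell$, let $B_j$ be the number of steps $\tau\in[t]$ with $D_\tau\not\subseteq[\ell-j]$.

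\begin{lemma}\label{le:descent}
For an $(R,\varepsilon)$-fair schedule, $\Ex B_j\le Rj/(1-\varepsilon)$. For $t$ as in Theorem~\ref{th:positive}, $\Pr(D_0\ne\emptyset)\le\delta$.
\end{lemma}
\begin{proof}
If $D_\tau\subseteq[k]$, then $D_{\tau-1}\subseteq[k]$. If moreover $w_k\in A_\tau$, then $D_{\tau-1}\subseteq[k-1]$. So if $w_{\ell-j+1},\dots,w_\ell$ are selected at strictly increasing times in $(a,t]$, then $D_a\subseteq[\ell-j]$ and $B_j\le t-a$.

Let $M\ge0$ be an integer with $MR\le t$, and cut $(t-MR,t]$ into $M$ windows of length $R$. Scan them forwards, waiting for these $j$ players in turn. Call a window successful if it selects the player awaited at its start, or if the scan is already complete. Given the earlier part of the schedule, each window is successful with probability at least $1-\varepsilon$. So the scan fails to complete with probability at most
\[
 \Pr(\mathrm{Bin}(M,1-\varepsilon)<j)=\Pr(Y>M),
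\]
where $Y$ is a sum of $j$ independent geometric variables of mean $1/(1-\varepsilon)$. Thus $\Pr(B_j>MR)\le\Pr(Y>M)$. This also holds when $MR>t$, since $B_j\le t$. Summing over $M\ge0$ gives $\Ex\lceil B_j/R\rceil\le j/(1-\varepsilon)$.

For the second claim take $j=\ell$ and $M=\lfloor t/R\rfloor$. The binomial has mean $\mu\ge2\ell+8\ln(1/\delta)$. By the Chernoff bound it is at most $\mu/2$ with probability at most $e^{-\mu/8}\le\delta$.
\end{proof}

We say that step $\tau$ \emph{passes} a demand $E$ if $\phi(D_{\tau-1})\le\phi(E)<\phi(D_\tau)$. By Observation~\ref{obs:basic}, each demand is passed by at most one step.

\begin{lemma}\label{le:pass}
If $|C_\tau|=1$, then step $\tau$ passes $D_{\tau-1}$, which has size at most $n-1$. In general, for every nonempty $F\subseteq C_\tau\setminus\{\max C_\tau\}$, the step passes $D_\tau\setminus F$, which is nonempty and has size at most $n-|F|$.
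\end{lemma}
\begin{proof}
If $C_\tau=\{k\}$, then $\phi$ strictly decreases, and $w_k$ owns no level of $D_\tau\setminus\{k\}$ or of $\Lambda(k)$. For the second claim let $h=\max C_\tau$. The demand $D_\tau\setminus F$ agrees with $D_{\tau-1}$ above $h$, and it contains $h$ while $D_{\tau-1}$ does not. Hence $\phi(D_{\tau-1})<\phi(D_\tau\setminus F)<\phi(D_\tau)$.
\end{proof}

\begin{lemma}\label{le:balanced}
For every word, every $q\ge1$ and every $0\le k\le\ell$, the number of nonempty demands $E\subseteq[k]$ with $|E|\le n-q$ is at most $\sum_{h=1}^kz_q(h)$.
\end{lemma}
\begin{proof}
Let player $i$ own $c_i$ levels of $[k]$. The number in question is $\sum_{d=1}^{n-q}e_d(c_1,\dots,c_n)$, where $e_d$ is the $d$-th elementary symmetric polynomial. If $c_i\ge c_j+2$, then moving one unit from $c_i$ to $c_j$ preserves their sum and increases their product, so no $e_d$ decreases. The maximum is therefore attained when the $c_i$ differ by at most one. This is the case for the cyclic word, where the number is $\sum_{h\le k}z_q(h)$.
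\end{proof}

\begin{proof}[Proof (of Theorem~\ref{th:positive})]
At most one step has $|C_\tau|=1$ and $D_{\tau-1}=\emptyset$. Set it aside. Among the other steps, let $V_q$ be the number with $|C_\tau|\ge3q-2$. A step with $c$ critical updates is counted for $\lceil c/3\rceil$ values of $q$, so
\begin{equation}\label{eq:KV}
 K\le1+3\sum_{q=1}^\eta V_q,\qquad\text{and}\qquad K\le1+V_1\quad\text{if }\eta=1 .
\end{equation}

Each step counted by $V_q$ passes at least $2^{q-1}$ nonempty demands of size at most $n-q$. For $q=1$ this is immediate from Lemma~\ref{le:pass}. For $q\ge2$ we have $|C_\tau|-1\ge2q-1$. So in Lemma~\ref{le:pass} we may let $F$ consist of $q$ fixed levels and any subset of $q-1$ further levels.

If $D_\tau\subseteq[\ell-j]$, then every demand passed by step $\tau$ lies in $[\ell-j]$. No demand is passed twice, so Lemma~\ref{le:balanced} gives, for every $0\le j\le\ell$,
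\[
 V_q\le B_j+2^{1-q}\sum_{k=1}^{\ell-j}z_q(k).
\]
Take $j$ to be the number of $k\in[\ell]$ with $2^{1-q}z_q(k)>R$. As $z_q$ is nondecreasing, these are the $j$ highest levels. By Lemma~\ref{le:descent},
\[
 \Ex V_q\le\frac1{1-\varepsilon}\sum_{k=1}^\ell\min\{R,2^{1-q}z_q(k)\}.
\]
With \eqref{eq:KV} and \eqref{eq:N}, this gives $\Ex K\le\kappa$.

Critical updates are made only by players who occur in the word, so Lemma~\ref{le:suff} applies. Averaging it over the schedule gives
\[
 \Pr(X_t\in G_\ell)\ge1-p\,\Ex K-\Pr(D_0\ne\emptyset)\ge1-p\kappa-\delta .
\]
With independent mistakes we get $\Ex[(1-p)^K]-\delta$, which is at least $(1-p)^\kappa-\delta$ by Jensen's inequality.
\end{proof}

\subsection{Arbitrary schedules}
We now drop the fairness assumption. A \emph{round} is an interval of steps in which every player is selected. We state the result for a fixed schedule; for a random one, it holds conditionally on the schedule.

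\begin{theorem}\label{th:free}
Let $n,m\ge2$ and $Z=m^n-(m-1)^n$. Consider an $n$-player game with at most $m$ strategies per player that is NBR-solvable in $\ell$ stages, a $p$-imperfect rule, and any schedule. If the first $t$ steps contain $\ell$ disjoint rounds, then
\[
 \Pr(X_t=\s^*)\ge1-2pZ,\qquad\text{and}\qquad\Pr(X_t=\s^*)\ge(1-p)^Z\quad\text{if the width is }1 .
\]
For all $n$, $m$ and $p$, there are such a game, a rule, an initial profile and a periodic schedule of width $1$, selecting every player, for which the second bound is an equality at infinitely many times.
\end{theorem}
\begin{proof}
We may assume that the game has more than one profile. Discard the stages that remove nothing, so that each player owns at most $m-1$ levels. The word is selected in order during the rounds, so $D_0=\emptyset$ as in the proof of Lemma~\ref{le:descent}. The number of demands of size at most $n-1$, including the empty one, is at most
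\[
 \sum_{d=0}^{n-1}\binom nd(m-1)^d=Z .
\]
By Lemma~\ref{le:pass}, a step with one critical update passes at least one of them. A step with $c\ge2$ critical updates passes at least $c-1\ge c/2$ of them. So $K\le2Z$ in general and $K\le Z$ for width $1$, and Lemma~\ref{le:suff} gives both bounds.

For equality, take $G^w$ for the cyclic word of length $n(m-1)$, with the reset rule. Each player has $m$ strategies, and there are exactly $Z$ demands of size at most $n-1$. Apply $1$-greedy steps from $\red{[\ell]}$ until the demand is empty. By Lemma~\ref{le:greedy}(b), no demand of size at most $n-1$ is jumped over. So one step is applied to the initial demand, which has size $n$, and one to each of the $Z-1$ nonempty smaller demands. Hence $K=Z$. Every player is selected, since phase $k$ ends with $w_k$. Reverse this list, repeat it, and apply Lemma~\ref{le:exact} at the multiples of $Z$.
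\end{proof}

For $m=2$ we get $Z=2^n-1$. So the example of \cite[Theorem~2]{FP15}, which fails at noise of order $2^{-n}$, has the worst possible order among two-strategy games. For two players, $Z=2m-1$.

\subsection{A negative result for the first visit}
Theorem~\ref{th:negative} bounds the probability of equilibrium at certain times. The next theorem bounds the probability of having reached it at all, in the range of parameters where the largest value of $N$ is $\Theta(\eta R\ell)$.

\begin{theorem}\label{th:hit}
Let $\eta R\ge2$ and $\eta+\log_2R\le\ell/2$. There are a game that is NBR-solvable in $\ell$ stages, a $p$-imperfect rule with independent mistakes, an initial profile and a periodic $(R,0)$-fair schedule of width $\eta$ such that, for every $T\ge0$,
\[
 \Pr(X_t=\s^*\text{ for some }t\le T)\le\frac{16T}{R\ell}\,(1-p)^{\eta R\ell/16}.
\]
\end{theorem}
\begin{proof}
We use a game $G^w$ with the reset rule. The schedule selects exactly $\eta$ players per step, and time is cut into \emph{blocks} of $b\ge R/4$ steps. We will arrange the following for some integer $H\ge\ell/2$:
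\begin{quote}
$(*)$\quad For every $t$ with $D_0=\emptyset$, there are $H$ consecutive blocks in $[1,t]$ all of whose updates are critical.
\end{quote}
This suffices. Group the blocks into consecutive segments of $u=\lceil H/2\rceil$ blocks. Any $H\ge2u-1$ consecutive blocks contain a whole segment. By Lemma~\ref{le:exact}, a visit to $\s^*$ by time $T$ therefore requires one of at most $T/(ub)$ segments to contain no reset. For each segment this has probability $(1-p)^{\eta ub}$, and $ub\ge R\ell/16$.

If $R=1$, then $\eta\ge2$. Take the cyclic word on $\eta$ players, select everybody at every step, and let $b=1$. For $k\ge\eta$, a step applied to $\red{[k]}$ has $\eta$ critical updates and produces $\red{[k-1]}$. So $(*)$ holds with $H=\ell-\eta+1$.

If $R\ge2$, let $d=\lfloor\log_2R\rfloor-1$ and $b=2^d$. The word starts with $\eta-1$ \emph{base} players followed by $d$ \emph{counter} players, each occurring once. The remaining $h=\ell-d-\eta+1\ge\ell/2+2$ levels are owned alternately by two \emph{clock} players. Every step selects all base players and one more player. Read backwards, a block first selects a clock player, and the two clock players alternate from block to block. Then, for $j=1,\dots,b-1$, it selects counter player number $1+\nu(j)$, where $2^{\nu(j)}$ is the largest power of two dividing $j$. Every player is selected in each period of $2b\le R$ steps.

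Fix $t$ with $D_0=\emptyset$, and number the complete blocks in $[1,t]$ backwards as $1,2,\dots$. No clock player is selected between time $t$ and block $1$, so the levels $\ell$ and $\ell-1$ are still demanded on entering that block. A critical update at a clock level $x$, other than the lowest one, leaves the other clock player with a level at least $x-1$. By induction, for $i\le h-1$, block $i$ exists (as $D_0=\emptyset$) and its clock update is critical at a level at least $\ell-i$.

After such an update all counter levels are demanded. Read the demanded counter levels as the bits of an integer, which is now $b-1$. Suppose that this integer is $b-j$ before the $j$-th counter update. That update selects the owner of its lowest nonzero bit, because $\nu(b-j)=\nu(j)$. So it is critical, and by \eqref{eq:dual} it decreases the integer by one. Hence all counter updates of the block are critical. Finally, each critical clock or counter update makes all base levels demanded, so the base updates of the next backward step are critical. Thus all updates in blocks $2,\dots,h-1$ are critical, and $(*)$ holds with $H=h-2$.
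\end{proof}

\section{Incentive compatibility property}
Following \cite{NSVZ11}, an NBR-solvable game has a \emph{clear outcome} if each player $i$ has an elimination sequence ending in $\s^*$ such that $\s^*$ maximizes $u_i$ in the subgame reached just before $i$ first occurs. For a dynamics that runs forever, the \emph{total utility} of $i$ is $\limsup_t\Ex[u_i(X_t)]$.

Exact incentive compatibility can fail in these games for every $p>0$ \cite[Theorem~7]{FP15}. The argument of \cite[Theorem~8]{FP15}, combined with our convergence bound, limits the gain from a deviation.

\begin{theorem}\label{th:ic}
Let $G$ be an $n$-player NBR-solvable game with clear outcome and utilities in $[0,1]$, whose player-specific elimination sequences have length at most $\ell$. Let the schedule be $(R,\varepsilon)$-fair of width $\eta$, and let the prescribed rule be $p$-imperfect after every history. Then a unilateral deviation increases the total utility of a player by at most $\beta=4pN/(1-\varepsilon)$.
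\end{theorem}
\begin{proof}
Fix a player $i$ and let $v=u_i(\s^*)$. If everybody complies, Theorem~\ref{th:positive} with $\delta\to0$ shows that her total utility is at least $(1-\beta)v$.

Now let $i$ deviate. Cut her elimination sequence just before her first occurrence, and let $G'$ be the resulting subgame. Pad the sequence to length $\ell$ with stages at which another player removes nothing. Player $i$ does not occur in this word, so Theorem~\ref{th:positive} gives $\limsup_t\Pr(X_t\notin G')\le\beta$. Her utility is at most $v$ in $G'$ and at most $1$ elsewhere. So her total utility is at most $v+\beta(1-v)=(1-\beta)v+\beta$.
\end{proof}

\section{Conclusions}
The worst-case effect of noise on a best-response mechanism is governed by the number of critical updates. For fair schedules with $\eta R\ge n$ and $\varepsilon\le1/2$, we have determined its largest expected value up to a constant factor (Theorem~\ref{th:main}). For arbitrary schedules of width one, with given numbers of players and strategies, we have determined its largest value exactly (Theorem~\ref{th:free}). In particular, the independence from the order of play established in \cite{NSVZ11} survives an amount of noise that depends only on the game, as long as the schedule does not observe the play.

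Two questions remain. One is the exact analogue of $m^n-(m-1)^n$ for simultaneous updates, which the proof of Theorem~\ref{th:free} determines within a factor of two. The other is the threshold for the first visit outside the range of Theorem~\ref{th:hit}, or with a prescribed number of players.

\appendix
\section{Estimates of the threshold}\label{apx:N}
\begin{prop}
Let $2\le n\le\ell$, $\eta\le n$ and $L=\max\{1,\ell-\lfloor\log_2R\rfloor\}$.
\begin{enumerate}
\item[(a)] $N=O(\min\{R,2^\ell\}\,L\min\{\eta,L\})$, with a matching lower bound when $n=\ell$. The constants are absolute.
\item[(b)] $N=\Theta(\min\{R\ell,\ell^{n-1}\})$, with constants that depend only on $n$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Let $r=\ell-L$, so that $2^r\le\min\{R,2^\ell\}\le2^{r+1}$. Since $z_q(k)\le2^{k-1}$, the $(k,q)$ term of \eqref{eq:N} is at most $\min\{2^{r+1},2^{k-q}\}$. For fixed $q$, the sum over $k$ is then at most $2^{r+1}(L+1)$, and also at most $2^{r+1+L-q}$. Using the first bound for $q\le L$ and the second for $q>L$ gives
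\[
 N\le2^{r+1}\big((L+1)\min\{\eta,L\}+1\big).
\]
If $n=\ell$, the congruence condition is void. For $q<\ell$ and $k\le\ell$ we then have
\[
 z_q(k)=\sum_{i=0}^{\ell-q-1}\binom{k-1}{i}\ge2^{\min\{k-1,\,\ell-q-1\}}\ge2^{k-q-1}.
\]
So every term with $q\le\lceil L/4\rceil$ and $k\ge\ell-L/2$ is at least $\min\{R,2^{k-2q}\}\ge2^{r-2}$. There are at least $(L/2)\min\{\eta,L/4\}$ such terms.

(b) A set counted by $z_1(k)$ consists of $k$ and of one smaller element from each of at most $n-2$ other residue classes. So $z_1(k)=\Theta(k^{n-2})$ for fixed $n$. The terms of \eqref{eq:N} are nonincreasing in $q$, and $\eta\le n$. Hence
\[
 N=\Theta\Big(\sum_{k=1}^\ell\min\{R,k^{n-2}\}\Big)=\Theta\big(\ell\min\{R,\ell^{n-2}\}\big).\qedhere
\]
\end{proof}

\end{document}
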